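# Projection on the Truncated Monotone Cone: Scope of the Two-Stage Rule and a Branch-Free Method of Linear Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Richter, Geyer and Morari proved that the Euclidean projection on the truncated monotone cone is a projection on the monotone cone followed by a projection on a cube. We strengthen this result in two ways. First, we determine all closed convex sets that can take the place of the cube. Second, we show that the entire projection has the same order of cost as the projection on the cube alone. In dimension $m$, with one common lower bound and one common upper bound, it is computed exactly over the reals by a fixed sequence of $O(m)$ additions, multiplications by rational constants, maxima and minima, with polylogarithmic depth. The classical max–min formula takes $\Theta(m^2)$ such operations. At least $m+1$ maxima and minima are necessary, so our order is optimal. The result is asymptotic, and its constant is very large.**

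***Index Terms*—Monotone cone, isotonic regression, proximal decomposition, branch-free computation, embedded optimization.**

## I. Introduction

Power converters that run on optimized pulse patterns are controlled by moving their switching instants. These instants have to stay in order and inside a time window. A gradient method for the resulting control problem therefore projects on an ordered, bounded set in every iteration, and does so on hardware that favors a fixed sequence of simple operations.

Richter, Geyer and Morari [1] split this projection into two stages. The second stage is a saturation. For the first, they consider a lookup table of exponential size and an approximate iteration. This raises two questions: for which sets is the split valid, and is the first stage inherently more expensive than the second? We answer both.

### A. Projection Problem Setup

Let $\pi_{\mathbb C}$ denote the Euclidean projection on a nonempty closed convex set $\mathbb C$. For $\underline x\le\overline x$, the monotone cone and its truncation are

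$$\mathbb K=\{x\in\mathbb R^m\mid x_1\le\dots\le x_m\},\qquad \overline{\mathbb K}=\mathbb K\cap[\underline x,\overline x]^m .$$

Theorem 1 of [1] states that the cube $\mathbb B=[\underline x,\overline x]^m$ obeys the *two-stage rule*

$$\pi_{\mathbb K\cap\mathbb B}(z)=\pi_{\mathbb B}(\pi_{\mathbb K}(z))\quad\text{for all }z\in\mathbb R^m. \tag{1}$$

We write $v^+=\max(v,0)$ and $\operatorname{sat}_{[\alpha,\beta]}(v)=\max(\alpha,\min(\beta,v))$. A set is *symmetric* if it is invariant under all permutations of the coordinates.

### B. Requirements on the Projection Method

*a) Fixed Operations:* The method must be a *circuit*, that is, a list of instructions that depends only on $m$. Each instruction forms the sum, maximum or minimum of two available numbers, or multiplies one of them by a fixed rational constant. Branches, data-dependent memory accesses and products or quotients of two variables are excluded. This is essentially the max-affine model of Hertrich and Sering [2], which describes ReLU networks. Here every linear operation is counted as well.

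*b) Exactness:* In real arithmetic, the output must equal $\pi_{\overline{\mathbb K}}(z)$ for all inputs $z$ and $\underline x\le\overline x$.

*c) Cost:* The *size* is the number of instructions. The *depth* is the length of the longest chain of dependent instructions.

### C. Review of Existing Results

Rule (1) was proved for the nonnegative orthant in [3]. For cubes it also follows from the classical formulas of bounded isotonic regression, see [4], [5]. The closest general result is Yu's sufficient condition for decomposing a proximal map [6], which he applied to permutation invariant functions. Related conditions appear in [7]. We know of no description of all sets that satisfy (1).

The pool-adjacent-violators algorithm computes the projection in $O(m)$ time [4] and remains the standard subroutine [8]. It branches on the data and maintains a stack, so it is not a circuit. The related convex hull problem has a data-oblivious algorithm with $O(m\log m)$ steps [9], which uses more powerful elementary operations. The smallest circuit that we know from the literature has size $\Theta(m^2)$. It evaluates the max–min formula [4], [5, eq. (2)]

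$$(\pi_{\mathbb K}(z))_k=\max_{0\le p<k}\ \min_{k\le q\le m}\frac{\sigma_q-\sigma_p}{q-p},\qquad \sigma_q=z_1+\dots+z_q . \tag{2}$$

### D. Contribution and Outline

Section II characterizes the closed convex sets that meet $\mathbb K$ and satisfy (1) (Theorem 1).

The remaining sections construct a circuit of optimal size $\Theta(m)$ for $\pi_{\overline{\mathbb K}}$ (Theorem 2). Section III embeds the projection in a class of upper envelope problems. Section IV reduces one such problem to three problems with fewer functions. Section V implements the reduction and counts the instructions. Section VI lists open questions.

## II. Scope of the Two-Stage Rule

Let $a_i=e_i-e_{i+1}$, where $e_i$ is the $i$th unit vector, and let $\mathcal N_{\mathbb C}(y)$ be the normal cone of $\mathbb C$ at $y\in\mathbb C$. Recall that $y=\pi_{\mathbb C}(z)$ if and only if $z-y\in\mathcal N_{\mathbb C}(y)$, and that

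$$\mathcal N_{\mathbb K}(x)=\operatorname{cone}\{a_i\mid x_i=x_{i+1}\},$$

where the empty set generates the cone $\{0\}$.

**Proposition 1** (Tie Condition)**.** *Let $\mathbb C\subseteq\mathbb K$ be nonempty, closed and convex. Then $\pi_{\mathbb C}=\pi_{\mathbb C}\circ\pi_{\mathbb K}$ if and only if*

$$a_i\in\mathcal N_{\mathbb C}(\pi_{\mathbb C}(x))\quad\text{whenever }x\in\mathbb K\text{ and }x_i=x_{i+1}. \tag{3}$$

*Proof.* Assume the identity, take $x$ as in (3) and put $y=\pi_{\mathbb C}(x)$. For $t>0$ we have $\pi_{\mathbb K}(x+ta_i)=x$, so $a_i+(x-y)/t\in\mathcal N_{\mathbb C}(y)$. Letting $t\to\infty$ gives (3).

Conversely, put $x=\pi_{\mathbb K}(z)$ and $y=\pi_{\mathbb C}(x)$. By (3), both $z-x$ and $x-y$ lie in $\mathcal N_{\mathbb C}(y)$. So does their sum, and $y=\pi_{\mathbb C}(z)$. □

**Theorem 1** (All Admissible Truncations)**.** *Let $\mathbb B\subseteq\mathbb R^m$ be closed and convex with $\mathbb C=\mathbb K\cap\mathbb B\neq\emptyset$.*

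*(a) The point $\pi_{\mathbb C}(z)$ depends on $z$ only through $\pi_{\mathbb K}(z)$ if and only if*

$$\mathbb C=d+(\mathbb K\cap\mathbb S) \tag{4}$$

*for some $d\in\mathbb K$ and some symmetric closed convex set $\mathbb S$.*

*(b) Rule (1) holds if and only if $\mathbb C$ has the form (4) and*

$$\mathbb B\subseteq\mathbb C+\operatorname{cone}\{a_i\mid d_i=d_{i+1}\}. \tag{5}$$

*Proof.* Since $\pi_{\mathbb K}$ is idempotent, the property in (a) means $\pi_{\mathbb C}=\pi_{\mathbb C}\circ\pi_{\mathbb K}$. It is thus equivalent to (3).

*Necessity in (a).* Choose $d\in\mathbb K$ with $d_{i+1}-d_i=\inf_{y\in\mathbb C}(y_{i+1}-y_i)$. The map $A(x)=\pi_{\mathbb C}(x)-d$ sends $\mathbb K$ onto $\mathbb C-d\subseteq\mathbb K$. By (3), $x_i=x_{i+1}$ implies $A(x)_i=A(x)_{i+1}$. Hence a permutation that fixes $x\in\mathbb K$ also fixes $A(x)$. We can therefore extend $A$ to $\mathbb R^m$ by setting $A(\Pi x)=\Pi A(x)$ for $x\in\mathbb K$ and every permutation matrix $\Pi$.

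On each of the finitely many closed cones $\Pi\mathbb K$, the extension is continuous and monotone, i.e., $(x'-x)^T(A(x')-A(x))\ge0$. Every line segment splits into finitely many segments that each lie in one such cone. So $A$ is continuous and monotone on $\mathbb R^m$.

Such a map is maximal monotone, and the range of a maximal monotone map has a convex closure [10, Example 12.7, Theorem 12.41]. The range of $A$ is $\mathbb S=\bigcup_\Pi\Pi(\mathbb C-d)$. This set is closed, hence convex. It is symmetric and satisfies $\mathbb K\cap\mathbb S=\mathbb C-d$.

*Sufficiency in (a).* Assume (4). Let $x\in\mathbb K$, $y=\pi_{\mathbb C}(x)$ and $v=y-d$. Suppose that $v_i<v_{i+1}$. For small $\varepsilon>0$, the point $v+\varepsilon a_i$ is in $\mathbb K$ and is a convex combination of $v$ and a permutation of $v$. Thus $y+\varepsilon a_i\in\mathbb C$, which shows

$$v_i<v_{i+1}\ \Longrightarrow\ a_i^T(x-y)\le0. \tag{6}$$

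If also $x_i=x_{i+1}$, then (6) gives $0\ge y_{i+1}-y_i\ge v_{i+1}-v_i>0$, a contradiction. So $x_i=x_{i+1}$ forces $v_i=v_{i+1}$. In that case $y$ minimizes $y_{i+1}-y_i$ over $\mathbb C$, which is (3).

*Sufficiency in (b).* Keep $x,y,v$ and let $d_i=d_{i+1}$. If $v_i=v_{i+1}$, then $a_i^T(x-y)=a_i^Tx\le0$. Otherwise (6) gives the same inequality. Together with $x-y\in\mathcal N_{\mathbb C}(y)$ and (5), this yields $x-y\in\mathcal N_{\mathbb B}(y)$. Hence $\pi_{\mathbb B}=\pi_{\mathbb C}$ on $\mathbb K$, and (1) follows from (a).

*Necessity in (b).* Rule (1) gives (4) by (a). Let $z\in\mathbb B$ and $x=\pi_{\mathbb K}(z)$. Then $\pi_{\mathbb B}(x)\in\mathbb K$ by (1), and $\|z-\pi_{\mathbb B}(x)\|\le\|z-x\|$ by nonexpansiveness. The nearest point of $\mathbb K$ is unique, so $x=\pi_{\mathbb B}(x)\in\mathbb C$. By (4), $x_i=x_{i+1}$ implies $d_i=d_{i+1}$. Now $z-x\in\mathcal N_{\mathbb K}(x)$ proves (5). □

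**Remark 1.** *Every nonempty symmetric closed convex $\mathbb B$ satisfies (4) and (5) with $d=0$. Indeed, if $z^\uparrow$ is the increasing rearrangement of $z$, then $z-z^\uparrow=\sum_i\eta_ia_i$ with $\eta_i=\sum_{j\le i}(z_j-z_j^\uparrow)\ge0$. This case contains [1, Theorem 1]. Like the sufficiency in Proposition 1, it also follows from Yu's condition [6]. The nonexpansiveness step above is a known argument, cf. [11]. The contribution of Theorem 1 is the complete list of sets.*

**Corollary 1** (Boxes)**.** *Let $\mathbb B=\{x\mid l\le x\le u\}$ with $l,u\in\mathbb K$, $l\le u$ and $l\ne u$. Then $\pi_{\mathbb K\cap\mathbb B}(z)$ is a function of $\pi_{\mathbb K}(z)$ if and only if $l$ and $u$ are constant vectors.*

*Proof.* Sufficiency is Remark 1. Under (4), $l-d$ is the least element of $\mathbb K\cap\mathbb S$. The average of its permutations is a constant vector in $\mathbb K\cap\mathbb S$ with the same sum, so $l-d$ is constant. Likewise $u-d$ is constant, and so $u-l$ is constant and positive.

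If $d_i<d_{i+1}$, raising $l_1,\dots,l_i$ by the same small amount gives a point $y\in\mathbb C$ with $y_{i+1}-y_i<d_{i+1}-d_i$. This contradicts (4). Hence $d$, $l$ and $u$ are constant. □

## III. Envelope Reformulation

Put $D=[\underline x,\overline x]$. We assume $\underline x<\overline x$, since the case of equality follows from the continuity of circuits. All functions below are considered on $D$. A function *has slopes in* an interval if all its difference quotients lie there.

The *crossing point* of a continuous, strictly increasing function $F$ is the unique $\tau\in D$ with $F<0$ on $[\underline x,\tau)$ and $F>0$ on $(\tau,\overline x]$. Note that

$$\tau<\overline x\ \Rightarrow\ F(\tau)\ge0,\qquad \tau>\underline x\ \Rightarrow\ F(\tau)\le0. \tag{7}$$

An *envelope problem of type $(r,N,h)$* consists of $r$ functions

$$\phi_b(\theta)=bN\theta+g_b(\theta),\qquad g_b(\theta)=y_b+\sum_{i=1}^h\kappa_i(\theta-c_{b,i})^+, \tag{8}$$

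where $0\le b<r$ and each $g_b$ has slopes in $[0,N-1]$. The numbers $y_b\in\mathbb R$ and $c_{b,i}\in D$ are data. The integer $N\ge1$ and the integers $\kappa_i$ are fixed in advance and do not depend on $b$. The $\kappa_i$ may be negative, so $g_b$ need not be convex.

For $1\le k<r$, define

$$F_k=\max_{q\ge k}\phi_q-\max_{p<k}\phi_p .$$

The first term has slopes at least $kN$ and the second at most $kN-1$, so $F_k$ is strictly increasing. The task is to compute the crossing points $t_k$ of the $F_k$, which we call *thresholds*. We set $t_0=\underline x$ and $t_r=\overline x$.

**Proposition 2** (Thresholds)**.** *For $p<q$, let $\tau_{pq}$ be the crossing point of $\phi_q-\phi_p$. Then*

$$t_k=\max_{p<k}\min_{q\ge k}\tau_{pq}\qquad(1\le k<r). \tag{9}$$

*In particular, $t_0\le\dots\le t_r$. If $t_b<t_{b+1}$, then $\max_q\phi_q=\phi_b$ on $[t_b,t_{b+1}]$.*

*Proof.* If $\theta$ exceeds the right side of (9), then every $p<k$ has a $q\ge k$ with $\phi_q(\theta)>\phi_p(\theta)$, so $F_k(\theta)>0$. If $\theta$ is smaller, then some $p<k$ has $\phi_p(\theta)>\phi_q(\theta)$ for all $q\ge k$, so $F_k(\theta)<0$. This proves (9), whose right side is nondecreasing in $k$.

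On $(t_b,t_{b+1})$, no index below $b$ and no index above $b$ attains the maximum. Continuity gives the last claim. □

Take $r=m+1$, $N=1$, $h=0$ and $g_b=-\sigma_b$. Then $\tau_{pq}=\operatorname{sat}_D\big((\sigma_q-\sigma_p)/(q-p)\big)$. Saturation commutes with maxima and minima, so (1), (2) and (9) give

$$\pi_{\overline{\mathbb K}}(z)=(t_1,\dots,t_m). \tag{10}$$

## IV. A Three-Round Method for the Envelope Problem

### A. Grouping

Let $s\ge2$ divide $r$, and put $M=sN$ and $L=M-1$. For $0\le q<r/s$, *group $q$* consists of $\phi_{qs},\dots,\phi_{qs+s-1}$. Their maximum is

$$\Phi_q(\theta)=qM\theta+G_q(\theta),\qquad G_q(\theta)=\max_{0\le b<s}\big(bN\theta+g_{qs+b}(\theta)\big),$$

and $G_q$ has slopes in $[0,L]$.

The functions defining $G_q$ form a problem of type $(s,N,h)$. We call its thresholds $\underline x=\mu_{q,0}\le\dots\le\mu_{q,s}=\overline x$ the *marks* of the group. The intervals $[\mu_{q,b},\mu_{q,b+1}]$ are its *cells*.

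The thresholds of the functions $\Phi_q$ are $T_q=t_{qs}$. They determine all others through

$$t_{qs+b}=\operatorname{sat}_{[T_q,T_{q+1}]}(\mu_{q,b}),\qquad 0\le b<s. \tag{11}$$

To verify this for $b\ge1$, consider the indices that attain $\max_i\phi_i(\theta)$. They precede group $q$ if $\theta<T_q$, and they follow it if $\theta>T_{q+1}$. If $T_q<\theta<T_{q+1}$, they belong to the group, where they are below $qs+b$ for $\theta<\mu_{q,b}$ and at least $qs+b$ for $\theta>\mu_{q,b}$. This fixes the sign of $F_{qs+b}$ at all but finitely many points and proves (11).

### B. Lower Models

A full description of $G_q$ is about as long as that of its $s$ members together. To shrink the problem, we retain $G_q$ only on a closed set $Z_q\subseteq D$ that contains the marks, and define the *lower model*

$$\tilde G_q(\theta)=\max_{\zeta\in Z_q}\big(G_q(\zeta)-L(\zeta-\theta)^+\big). \tag{12}$$

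This is a one-sided form of McShane's Lipschitz extension [12]. It has slopes in $[0,L]$. Since $G_q$ does too, $\tilde G_q\le G_q$, with equality on $Z_q$. We put $\tilde\Phi_q(\theta)=qM\theta+\tilde G_q(\theta)$, and write $\tilde F_k$ and $\tilde T_k$ for the associated differences and thresholds.

The sets $Z_q$ are enlarged by intervals $I_q^-(\theta)=[\theta-\lambda^-,\theta]$ and $I_q^+(\theta)=[\theta,\theta+\lambda^+]$, where

$$\begin{aligned}\lambda^-&=\sum_{b=0}^{s-1}\big(\min\{\theta-\mu_{q,b},\ L(\mu_{q,b+1}-\theta)\}\big)^+,\\ \lambda^+&=\sum_{b=0}^{s-1}\big(\min\{\mu_{q,b+1}-\theta,\ L(\theta-\mu_{q,b})\}\big)^+.\end{aligned} \tag{13}$$

Only a cell with $\theta$ in its interior contributes to these sums. Each interval therefore lies in a single cell. It shrinks to a point when $\theta$ passes a mark, which is what allows a circuit to move from one cell to the next.

**Algorithm 1** Reduction of an Envelope Problem

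1. For every group $q$, compute the marks and let $Z_q$ be the set of marks.
2. Perform three rounds. In each, compute the thresholds $\tilde T_k$ of the lower models. After the first and the second round, add $I_q^-(\tilde T_q)$ and $I_q^+(\tilde T_{q+1})$ to $Z_q$ for every $q$.
3. Evaluate (11) with the thresholds of the third round.

### C. Finite Termination

**Proposition 3** (Three Rounds Suffice)**.** *In the third round, $\tilde T_k=T_k$ for all $k$.*

*Proof.* Fix $1\le k<r/s$ and put $T=T_k$. We prove two claims.

- (i) If $\tilde T_k\ge T$ in some round, then $\tilde T_k\le T$ in all later rounds.
- (ii) If $\tilde T_k\le T$ in some round, then $\tilde T_k\ge T$ in all later rounds.

These suffice. If $\tilde T_k\ge T$ in round one, then (i) gives $\tilde T_k\le T$ in rounds two and three, and (ii), applied to round two, gives equality in round three. The other case is the same with (i) and (ii) exchanged.

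*Claim (i).* We may assume $T<\overline x$. By (7), some $q\ge k$ satisfies $\Phi_q(T)=\max_p\Phi_p(T)$. Put $\theta=\tilde T_q\ge\tilde T_k\ge T$.

It is enough to show $T\in I_q^-(\theta)$. In later rounds we then have $\tilde\Phi_q(T)=\Phi_q(T)\ge\tilde\Phi_p(T)$ for all $p$. This gives $\tilde F_k(T)\ge0$ and so $\tilde T_k\le T$.

The inclusion is clear if $\theta=T$. If $\theta>T$, then $\tilde F_q(\theta)\le0$ by (7), and hence

$$\tilde\Phi_q(\theta)\le\max_{p<q}\Phi_p(\theta)\le\Phi_q(T)+(qM-1)(\theta-T).$$

It follows that

$$\tilde G_q(\theta)\le G_q(T)-(\theta-T). \tag{14}$$

A mark $\zeta\in[T,\theta]$ would give $\tilde G_q(\theta)\ge G_q(\zeta)\ge G_q(T)$, contrary to (14). Thus $\mu_{q,b}<T<\theta<\mu_{q,b+1}$ for some $b$. Taking $\zeta=\mu_{q,b+1}$ in (12) yields

$$\tilde G_q(\theta)\ge G_q(T)-L(\mu_{q,b+1}-\theta).$$

With (14) we obtain $\theta-T\le L(\mu_{q,b+1}-\theta)$. Hence $\theta-T\le\lambda^-$, as required.

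*Claim (ii).* We may assume $T>\underline x$. Now some $p<k$ satisfies $\Phi_p(T)=\max_q\Phi_q(T)$. Put $\theta=\tilde T_{p+1}\le\tilde T_k\le T$. It is enough to show $T\in I_p^+(\theta)$, for then $\tilde F_k(T)\le0$ in later rounds.

Again only $\theta<T$ needs an argument. Here $\tilde F_{p+1}(\theta)\ge0$, so

$$\tilde\Phi_p(\theta)\le\max_{q>p}\Phi_q(\theta)\le\Phi_p(T)-(p+1)M(T-\theta),$$

and therefore

$$\tilde G_p(\theta)\le G_p(T)-(L+1)(T-\theta). \tag{15}$$

A mark $\zeta\in[\theta,T]$ would give $\tilde G_p(\theta)\ge G_p(\zeta)-L(\zeta-\theta)\ge G_p(T)-L(T-\theta)$, contrary to (15). Thus $\mu_{p,b}<\theta<T<\mu_{p,b+1}$ for some $b$, and

$$\tilde G_p(\theta)\ge G_p(\mu_{p,b})\ge G_p(T)-L(T-\mu_{p,b}).$$

With (15) we obtain $T-\theta\le L(\theta-\mu_{p,b})$. Hence $T-\theta\le\lambda^+$. □

**Remark 2.** *Solving a sampled problem and adding violated constraints, so that each round gains one constraint of an optimal basis, is Clarkson's idea for linear programming [13]. Selecting violated constraints is discontinuous in the data, so no circuit can do it. The nonconvex models (12) and the intervals (13) provide a continuous substitute that serves all thresholds at once.*

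## V. Circuit Implementation Aspects

We use two standard circuits. Sorting $n$ numbers takes size $O(n\log^2n)$ and depth $O(\log^2n)$ [14]. All prefix sums of $n$ numbers take size $O(n)$ and depth $O(\log n)$ [15]. Long sums, maxima and minima are evaluated by balanced trees.

### A. Computation of the Marks

Finding a crossing point involves a division by a slope that depends on the data. Trying every possible slope would be too expensive.

**Proposition 4** (Division by an Implicit Integer)**.** *For $M\ge2$ there is a circuit of size $O(M^{4/5})$ and depth $O(\log^2M)$ with inputs $w,W,v$ that returns $v/k$ whenever $w\ge0$, $W=kw$ with $k\in\{1,\dots,M\}$, and $0\le v\le W$.*

*Proof.* Let $n$ be a power of two with $\sqrt M\le n<2\sqrt M$. Write $k=jn+i$ with $0\le j<n$ and $1\le i\le n$. The circuit first obtains the two numbers

$$jw=\sum_{j'=1}^{n-1}\operatorname{sat}_{[0,w]}(W-j'nw),\qquad iw=W-n(jw).$$

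For $1\le i'\le n$ it forms $v_{i'}=(v-M|iw-i'w|)^+$. Since $0\le v\le Mw$, this equals $v$ for $i'=i$ and zero otherwise. Next it computes

$$f_{j'}=\sum_{i'=1}^n\frac{v_{i'}}{j'n+i'}=\frac{v}{j'n+i}\in[0,Mw],\qquad 0\le j'<n. \tag{16}$$

Finally, $\sum_{j'}(f_{j'}-M|jw-j'w|)^+=f_j=v/k$. Apart from (16), all this takes size $O(n)$ and depth $O(\log n)$.

Step (16) multiplies a vector by a fixed Cauchy matrix, for which we follow [16]. Write $\sum_{i'}v_{i'}/(X+i')=U(X)/V(X)$ with the fixed polynomial $V=\prod_{i'}(X+i')$. Obtain $U$ by adding the fractions along a binary tree. Evaluate $U$ at the points $j'n$ by taking remainders down the product tree of the factors $X-j'n$. Then scale by the constants $1/V(j'n)$.

A remainder modulo a fixed monic polynomial takes two products with fixed polynomials [17, Sec. 9.1]. So a node with $\ell$ leaves in either tree needs $O(1)$ polynomial products of degree $O(\ell)$, each with one fixed rational factor. With one factor fixed, Karatsuba's method [17, Sec. 8.1] is a circuit of size $O(\ell^{\log_23})$ and depth $O(\log\ell)$. Summing over the trees gives size $O(n^{\log_23})=O(M^{4/5})$ and depth $O(\log^2n)$. □

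**Corollary 2** (Cost of the Marks)**.** *The marks of one group are computed in size $O(s^2(h+1)^2M^{4/5})$ and depth $O(\log^2(M+h))$.*

*Proof.* By (9), it suffices to find the crossing points of fewer than $s^2$ differences $F$ of two members. Each $F$ is piecewise affine with slopes in $\{1,\dots,M\}$. Its breakpoints are among $2h$ of the numbers $c_{b,i}$. Sort these together with $\underline x$ and $\overline x$, and evaluate $F$ at all of them. This takes size $O((h+1)^2)$.

For consecutive points $\alpha\le\beta$, apply Proposition 4 to

$$w=\beta-\alpha,\qquad W=F(\beta)-F(\alpha),\qquad v=\operatorname{sat}_{[0,W]}(-F(\alpha)).$$

The result is the length of the part of $[\alpha,\beta]$ on which $F<0$. Adding these $2h+1$ lengths to $\underline x$ gives the crossing point. □

### B. Short Description of the Lower Models

The next result is the source of the savings. The number of functions falls by the factor $s$, while the length of each description grows only to $O(h+s)$.

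**Proposition 5** (Closure of the Problem Class)**.** *In each round of Algorithm 1, the lower models form an envelope problem of type $(r/s,\,M,\,8h+14s)$. Given the marks and the added intervals, its data are computed in size $O(s^2(h+1))$ per group and depth $O(\log^2(s+h))$.*

*Proof.* Fix a group, omit its index and number its members $0,\dots,s-1$. The set $Z$ consists of $s+1$ marks and four intervals, each inside a cell. An interval that has not yet been added is taken to be $\{\underline x\}$.

*Removing overlaps.* Given $n$ closed intervals, sort their left endpoints as $\alpha_1\le\dots\le\alpha_n$ and, separately, their right endpoints as $\beta_1\le\dots\le\beta_n$. Then $\alpha_i\le\beta_i$. The intervals $[\alpha_i,\beta_i]$ have the same union as the given ones, because both families cover $\theta$ exactly $\#\{i\mid\alpha_i\le\theta\}-\#\{i\mid\beta_i<\theta\}$ times. Moreover, $[\alpha_i,\beta_i]$ lies in one of the given intervals, since at least $i$ of them start at or before $\alpha_i$ and at most $i-1$ end before $\beta_i$. Replacing $\beta_i$ by $\min(\beta_i,\alpha_{i+1})$ for $i<n$ preserves both properties and makes the interiors disjoint.

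Applied to the four intervals, this procedure gives four *pieces*, each inside a cell. Applied to the four intervals together with the marks, it gives $s+5$ ordered intervals with union $Z$. Between them lie $s+4$ closed *gaps*, some possibly of length zero. The pieces and gaps have disjoint interiors and cover $D$. Hence

$$\tilde G(\theta)=G(\underline x)+\sum_I\Delta_I(\theta),\qquad \Delta_I(\theta)=\tilde G(\operatorname{sat}_I\theta)-\tilde G(\min I), \tag{17}$$

where $I$ runs over the pieces and gaps. We express each term by the ramps $\rho(\theta;c,c')=(\theta-c)^+-(\theta-c')^+$.

*Gaps.* The endpoints of a gap $I=[\alpha,\beta]$ lie in $Z$, and its interior misses $Z$. Since $G$ has slopes in $[0,L]$, formula (12) reduces on $I$ to $\max\{G(\alpha),\,G(\beta)-L(\beta-\theta)\}$. Therefore

$$\Delta_I(\theta)=L\,\rho(\theta;\gamma,\beta),\qquad \gamma=\beta-\frac{G(\beta)-G(\alpha)}{L}\in I. \tag{18}$$

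*Pieces.* On a piece $I=[\alpha,\beta]$ we have $\tilde G=G$. Compute

$$\nu_b=\operatorname{sat}_I(\mu_b),\qquad \hat c_i=\alpha+\sum_{b=0}^{s-1}\big(\operatorname{sat}_{[\nu_b,\nu_{b+1}]}(c_{b,i})-\nu_b\big).$$

Suppose $\alpha<\beta$, and let $b^*$ be the index of the cell containing $I$. Then $[\nu_{b^*},\nu_{b^*+1}]=I$, and every other $[\nu_b,\nu_{b+1}]$ is a point. So $\hat c_i=\operatorname{sat}_I(c_{b^*,i})$. By Proposition 2, $G(\theta)=b^*N\theta+g_{b^*}(\theta)$ on $I$. The identity $(\operatorname{sat}_I\theta-c)^+-(\alpha-c)^+=\rho(\theta;\operatorname{sat}_Ic,\beta)$ now gives

$$\Delta_I(\theta)=\sum_{i=1}^h\kappa_i\,\rho(\theta;\hat c_i,\beta)+\sum_{b=0}^{s-1}bN\,\rho(\theta;\nu_b,\nu_{b+1}). \tag{19}$$

If $\alpha=\beta$, both sides vanish.

*Count.* Equations (17)–(19) write $\tilde G$ as in (8) with $4(2h+2s)+2(s+4)\le8h+14s$ terms, which we pad with zero terms. All breakpoints lie in $D$. The coefficients $\pm L$, $\pm\kappa_i$ and $\pm bN$ are integers that depend neither on the data nor on the group.

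The computation consists of sorting $O(s)$ numbers, forming the $\nu_b$ and $\hat c_i$, and evaluating $G$ at $O(s)$ points. Each evaluation has size $O(s(h+1))$, so the stated bounds follow. □

### C. Counting the Instructions

We can now prove the main result.

**Theorem 2** (Projection in Linear Size)**.** *There is an absolute constant $c$ such that, for every $m\ge1$, a circuit of size at most $cm$ and depth at most $c\,(\log_2 2m)^c$ maps $(z,\underline x,\overline x)$ to $\pi_{\overline{\mathbb K}}(z)$, exactly in real arithmetic, for all $z\in\mathbb R^m$ and all $\underline x\le\overline x$. Every circuit that computes this map contains at least $m+1$ maximum or minimum instructions.*

*Proof. Construction.* Put $N_0=1$ and $h_0=0$. As long as $N_j<m+1$, define

$$s_j=\min\Big\{\big\lceil2N_j^{1/40}\big\rceil,\ \Big\lceil\frac{m+1}{N_j}\Big\rceil\Big\},\qquad N_{j+1}=s_jN_j,\qquad h_{j+1}=8h_j+14s_j .$$

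Then $s_j\ge2$, and the process stops at an index $J$ with $m+1\le N_J<2(m+1)$. For $j\le J-2$ the first term attains the minimum, so $N_{j+1}\ge2N_j^{41/40}$. Consequently,

$$\log_2N_j\ge(41/40)^{j-1}\qquad(1\le j\le J-1), \tag{20}$$

and $J=O(\log\log m)$ as $m\to\infty$. Summing the recursion for $h_j$ gives the second of the bounds

$$s_j\le3N_j^{1/40},\qquad h_j+1\le7\cdot8^jN_j^{1/40}. \tag{21}$$

Extend $z$ to length $N_J-1$ by appending copies of $\overline x$. This only appends copies of $\overline x$ to the projection. After the prefix sums have been computed, (10) leaves an envelope problem of type $(N_J,1,0)$.

On level $j$, solve each problem of type $(N_J/N_j,N_j,h_j)$ by Algorithm 1 with $s=s_j$. By Proposition 5, each of its three rounds is a problem of the type treated on level $j+1$. A problem on level $J$ has one function and needs no computation. Proposition 3 and (11) prove correctness by induction on $J-j$.

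*Size.* Level $j<J$ has $3^j$ problems with $N_J/N_{j+1}$ groups each. Formulas (11) and (13) take size $O(s_j)$ per group. By Corollary 2, Proposition 5 and (21), the cost of a group outside the recursive calls is thus

$$O\big(s_j^2(h_j+1)^2N_{j+1}^{4/5}\big)=O\big(64^jN_{j+1}^{9/10}\big).$$

Since $N_{j+1}\ge N_j$, the total size is

$$O\Big(m\sum_{j=0}^{J-1}192^jN_j^{-1/10}\Big).$$

By (20), $N_j$ grows doubly exponentially. The sum is therefore bounded independently of $m$.

*Depth.* The groups of a problem are processed in parallel, and its three rounds in sequence. Outside the recursive calls, each problem has depth $O(\log^2 2m)$. The total depth is $O(3^J\log^2 2m)$, which is polylogarithmic in $m$.

*Lower bound.* Fix $\underline x<\overline x$. Then $\overline{\mathbb K}$ is a simplex with $2^{m+1}-1$ nonempty faces. The sum of a face and its normal cone has nonempty interior, and there $\pi_{\overline{\mathbb K}}$ equals the projection on the affine hull of that face. These affine maps are pairwise distinct.

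A circuit with $n$ maxima and minima agrees at every $z$ with one of at most $2^n$ affine maps. Finitely many proper affine subspaces cannot cover an open set, so the map of every face is among them. Hence $2^n\ge2^{m+1}-1$ and $n\ge m+1$. □

The two theorems combine as follows.

**Corollary 3** (Cost of the Ordering Constraints)**.** *For every nonempty set $\mathbb C$ of the form (4),*

$$\pi_{\mathbb C}(z)=d+\pi_{\mathbb S}\big(\pi_{\mathbb K}(z-d)\big).$$

*This takes one evaluation of $\pi_{\mathbb S}$ and a circuit of size $O(m)$.*

*Proof.* The formula follows from Remark 1 by translation. By (2), the components of $\pi_{\mathbb K}(v)$ lie between $\min_iv_i$ and $\max_iv_i$. So Theorem 2 computes $\pi_{\mathbb K}(v)$ when these two numbers are used as bounds. □

For example, adding minimum pulse widths $x_{i+1}-x_i\ge\delta_i$ with $\delta_i\ge0$ to $\overline{\mathbb K}$ gives, if feasible, a set of the form (4). Here $d_i=\sum_{j<i}\delta_j$ and $\mathbb S=[\underline x,\overline x-d_m]^m$. The projection on this set therefore also has a circuit of linear size.

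## VI. Future Work

The constants in Theorem 2 have not been optimized, and rounding errors have not been analyzed. We claim no hardware advantage for the dimensions $m\le5$ treated in [1]. A linear-size circuit with a moderate constant and a fixed-point error bound would be of practical interest.

Boxes whose bounds vary with the coordinate are a second open case. Corollary 1 shows that, in general, their projection cannot be recovered from $\pi_{\mathbb K}(z)$. We do not know whether it has a circuit of linear size.
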